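# Optimal Translation Between Gaussian Views with Unpaired Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one view of a label can be translated into another when only the relation of each view to the label is known. The smallest achievable error is the *deficiency*. For multivariate Gaussian systems, its relative-entropy version has been approximated by restricting attention to linear translators and replacing the resulting nonconvex problem by a surrogate. Whether the restriction loses anything was left open. We prove that it does not: a linear translator is optimal among all Markov kernels, and the deficiency is the value of an explicit convex program. We then treat the total-variation deficiency, which governs the transfer of predictors under every bounded loss. There, linear translators can be strictly suboptimal. Nevertheless, we show that the same convex program determines this deficiency up to a universal constant, in all dimensions and at all signal levels.

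*Keywords:* deficiency, multi-view learning, comparison of representations, partial information decomposition, Gaussian optimality.

## 1. Introduction

Predictors are often built for one kind of measurement and then needed for another. A diagnostic model may be trained on an expensive scan and deployed where only a cheap one is available. A library of classifiers may rely on an embedding that is about to be replaced. In such cases we would like a single *translator* that converts the available view into a substitute for the original one, so that every existing predictor can be reused.

A good substitute must relate to the label as the original view does. The quality of a translator therefore depends only on the two joint laws of a view and the label, and these can be learned from separate, unpaired data sets. The error of the best translator is the deficiency, a notion due to Le Cam [10]. Its total-variation form has been proposed as a task-independent criterion for feature learning [18]. Its relative-entropy form [4, 15] underlies the deficiency bottleneck [3]. It also defines one of the partial information decompositions (PIDs), a family of measures used to quantify what is shared by two modalities and what is unique to each [11].

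The difficulty is that the deficiency is an infimum over all Markov kernels, and its value has not been known even for jointly Gaussian vectors. Venkatesh and Schamberg [21] approached this case in two steps. They restricted the search to linear maps with added Gaussian noise. They then replaced the restricted problem, which is nonconvex in its natural parameters, by a convex approximation (see also [19]). This gives an upper bound and leaves two questions open. Can a nonlinear translator do better? Can the deficiency be computed efficiently without approximating the problem? For learning, a third question is equally important: does the resulting number reflect the loss on actual prediction tasks?

Several neighboring problems have been solved. Hansen and Torgersen [8] characterized when one linear Gaussian experiment simulates another exactly. The deficiency in the worst case over the label can be analyzed by translation invariance [17]. Our error is averaged over a prior, which removes that invariance. Barrett [5] evaluated several Gaussian PIDs for scalar labels, where one view always dominates the other. For vector labels the views are typically incomparable.

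The closest recent results concern other decompositions. Zhao et al. [22] proved Gaussian optimality for the PID of Bertschinger et al. [6], and closed forms were obtained in [9, 16]. Kolchinsky [9] also proved Gaussian optimality for redundancy and union information defined through the Blackwell order. These problems optimize a mutual information under *exact* simulation constraints. The deficiency measures *inexact* simulation. Its unknown law appears in the second argument of a relative entropy, where replacing a law by the Gaussian with the same moments can increase the objective.

In this paper we answer all three questions. We first make the linear problem convex by a change of variables. Its optimality conditions then yield an identity that rules out every nonlinear competitor. Finally, we prove a reverse Pinsker inequality: if $\delta$ and $\tau$ are the deficiencies in relative entropy and total variation, then $\tau$ is of order $\min\{1,\sqrt\delta\}$. A comparison of this kind is known for the distance between two Gaussians [7]. Here the distance is to the set of all simulable laws, most of which are not Gaussian.

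Section 2 describes the model, and Section 3 relates it to prediction. Sections 4 and 5 treat relative entropy and total variation, respectively. Proofs are given in the appendices.

## 2. Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. A *contraction* is a matrix $G$ with $\|G\|\le1$. The standard normal density in any dimension is $\phi$, and the scalar distribution function is $\Phi$. Relative entropy, in nats, is $D(\cdot\|\cdot)$. Total variation takes values in $[0,1]$.

The label $M$, the reference view $X$ and the available view $Y$ take values in $\mathbb R^n$, $\mathbb R^{n_X}$ and $\mathbb R^{n_Y}$. We assume that $(M,X)$ and $(M,Y)$ are nondegenerate Gaussian vectors. After an invertible affine change of each variable,

$$
M\sim N(0,I),\qquad X\mid M\sim N(AM,I),\qquad Y\mid M\sim N(BM,I). \tag{2.1}
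$$

The matrices $A$ and $B$ are arbitrary. Nothing is assumed about how the two views depend on each other given $M$.

A *translator* is a Markov kernel $K$ from $\mathbb R^{n_Y}$ to $\mathbb R^{n_X}$. Applied to $Y$, it produces a vector $X'$ that is conditionally independent of $M$ given $Y$. Its errors are

$$
\mathrm{KL}(K)=D(P_{MX}\,\|\,P_{MX'}),\qquad \mathrm{TV}(K)=\|P_{MX}-P_{MX'}\|_{\rm TV}.
$$

Both are averages over $M$ of the corresponding discrepancy between $P_{X|M}$ and $P_{X'|M}$. The two deficiencies are

$$
\delta(A,B)=\inf_K\mathrm{KL}(K),\qquad \tau(A,B)=\inf_K\mathrm{TV}(K). \tag{2.2}
$$

## 3. Decision Theoretic Formulation

### 3.1 Transferring Predictors

Take any predictor designed for $X$ and any loss with values in $[0,1]$. Feeding the predictor $X'$ in place of $X$ changes its risk by at most $\mathrm{TV}(K)$. Hence, on every such task, the Bayes risk from $Y$ exceeds that from $X$ by at most $\tau$. Le Cam's randomization criterion supplies a converse [17, 18], although our proofs use only the direction just described. Pinsker's inequality gives

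$$
\mathrm{TV}(K)\le\sqrt{\mathrm{KL}(K)/2}. \tag{3.1}
$$

### 3.2 Linear Translators

For an invertible $n_X\times n_X$ matrix $L$ and an $n_X\times n_Y$ contraction $G$, let $K_{L,G}$ be the translator

$$
X'=L^{-1}\big(GY+(I-GG^T)^{1/2}Z\big), \tag{3.2}
$$

where $Z$ is an independent standard Gaussian vector. Every translator $TY+N(0,\Lambda)$ with $TT^T+\Lambda\succ0$ has this form, with $L=(TT^T+\Lambda)^{-1/2}$ and $G=LT$. This is a matrix version of the familiar rescaling of regression coefficients by the noise level [14].

Under (3.2), the vector $LX'-GBM$ is standard Gaussian and independent of $M$. Therefore $\mathrm{KL}(K_{L,G})$ equals

$$
J(L,G)=-\log|\det L|+\tfrac12\|L\|_F^2-\tfrac{n_X}2+\tfrac12\|LA-GB\|_F^2. \tag{3.3}
$$

The first three terms sum to $\sum_i\big(-\log l_i+(l_i^2-1)/2\big)\ge0$, where the $l_i$ are the singular values of $L$. The function $J$ is unchanged by $(L,G)\mapsto(OL,OG)$ for orthogonal $O$, so we may take $L\succ0$. On that domain $J$ is jointly convex.

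The polar decomposition gives a contraction $V$ with $A=V(A^TA)^{1/2}$ and $(A^TA)^{1/2}=V^TA$. By (3.2), the views with matrices $A$ and $(A^TA)^{1/2}$ simulate each other exactly. The same holds for $B$. By data processing, $\delta$ and $\tau$ thus depend only on $A^TA$ and $B^TB$.

### 3.3 Goals

So far we know that $\delta\le\min J$ and $\tau\le\sqrt{\delta/2}$. Our first goal is to show that the former is an equality. Our second is to reverse the latter, up to a constant and the trivial bound $\tau\le1$. Both require lower bounds that hold for arbitrary translators.

## 4. Translation in Relative Entropy

The following theorem is proved in Appendix A.

**Theorem 1 (Optimality of linear translation).** *For all $A$ and $B$,*

$$
\delta(A,B)=\min_{L\succ0,\ \|G\|\le1}J(L,G). \tag{4.1}
$$

*Moreover:*

1. *A feasible pair $(L,G)$, with residual $\Delta=LA-GB$, is a minimizer if and only if there is a matrix $H\succeq0$ such that*
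$$
\Delta B^T=HG,\qquad HGG^T=H,\qquad LL^T+\Delta\Delta^T=I-H. \tag{4.2}
$$
2. *For such a pair, $K^*=K_{L,G}$ is optimal among all translators, and every optimal translator induces the same law of $(M,X')$.*

The constraint on $G$ is a linear matrix inequality, and the objective is a convex quadratic minus a log-determinant. Thus (4.1) is a standard convex program of polynomial size.

The translator $K^*$ remains the right choice when only the second moments of $(M,X)$ are known. Keep the law of $Y$ given $M$ fixed. Let $\mathcal F$ be the set of laws of $(M,X)$ that have a density and the same second-moment matrix as in (2.1). Let $q_K(\cdot\mid m)$ be the density of the absolutely continuous part of the law of $X'$ given $M=m$. Define the logarithmic loss

$$
\mathrm{LOG}(F,K)=\mathbb E_F[-\log q_K(X\mid M)],
$$

with the value $+\infty$ if the expectation is undefined.

**Theorem 2 (Minimax translation).** *The translator $K^*$ minimizes $\sup_{F\in\mathcal F}\mathrm{LOG}(F,K)$ over all translators. The minimax value is $\delta(A,B)+\frac{n_X}2\log(2\pi e)$.*

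This proof is also in Appendix A. We next examine some consequences of Theorem 1.

### 4.1 Exact Simulation

The objective in (4.1) vanishes exactly when $L=I$ and $A=GB$. Hence $\delta=0$ if and only if $A^TA\preceq B^TB$, in agreement with [8, 21].

### 4.2 Commuting Views

Suppose that $A^TA$ and $B^TB$ commute. We may then take $A=\mathrm{diag}(a_i)$ and $B=\mathrm{diag}(b_i)$ with nonnegative entries, and solve (4.2) with diagonal matrices.

If $a_i\le b_i$, take $l_i=1$, $h_i=0$ and $g_i\in[0,1]$ with $g_ib_i=a_i$. If $a_i>b_i$, take

$$
g_i=1,\qquad l_i=\frac{a_ib_i+\sqrt{a_i^2b_i^2+4(1+a_i^2)}}{2(1+a_i^2)},\qquad h_i=b_i(l_ia_i-b_i).
$$

Here $l_i$ is the positive root of $(1+a_i^2)l^2-a_ib_il-1$. This polynomial is negative at $b_i/a_i$, so $h_i\ge0$. We obtain

$$
\delta(A,B)=\sum_{i:\,a_i>b_i}\Big(-\log l_i-\tfrac12b_i(l_ia_i-b_i)\Big).
$$

For $B=0$ this reduces to the mutual information $I(M;X)$.

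### 4.3 Translators Learned from Paired Data

Given paired examples, a natural approach is to draw $X'$ from the conditional law of $X$ given $Y$. This reproduces the marginal law of $X$. For the optimal translator, however, (4.2) gives

$$
\mathrm{Cov}(LX)-\mathrm{Cov}(LX')=H.
$$

By the uniqueness in Theorem 1, every translator that preserves the marginal law of $X$ is strictly suboptimal whenever $H\ne0$. This already happens for scalar views with $a>b>0$.

### 4.4 Partial Information Decomposition

The deficiency-based PID [4, 21] defines the redundant information as

$$
\min\{I(M;X)-\delta(A,B),\ I(M;Y)-\delta(B,A)\}.
$$

Its other components follow from this number and the mutual informations. For a jointly Gaussian system, two instances of (4.1) therefore determine the decomposition exactly.

## 5. Translation for All Bounded Losses

Theorem 1 does not rule out a nonlinear translator with much smaller total-variation error. Such a translator could fail badly on a rare event, which relative entropy penalizes and a bounded loss largely ignores. The next theorem, proved in Appendix B, limits the possible gain to a constant factor.

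Define

$$
d(A,B)=\min_{\|G\|\le1}\|A-GB\|_F,\qquad \Pi=(I+16A^TA+16B^TB)^{-1},
$$

and let $d_*=d(A\Pi^{1/2},B\Pi^{1/2})$.

**Theorem 3 (Reverse Pinsker inequality for deficiencies).** *For all $A$ and $B$,*

$$
\frac1{168}\min\{1,\sqrt\delta\}\ \le\ \tau\ \le\ \mathrm{TV}(K^*)\ \le\ \min\{1,\sqrt{\delta/2}\}. \tag{5.1}
$$

*In particular, $\mathrm{TV}(K^*)\le168\,\tau$. Furthermore,*

$$
\tfrac1{14}\min\{1,d_*\}\le\tau\le12\min\{1,d_*\}. \tag{5.2}
$$

We have not optimized the constants. Some loss is unavoidable, because exact Gaussian optimality fails in total variation. It also fails for the relaxation of the deficiency introduced in [20],

$$
\delta^\lambda=\inf_{P_{X'|MY}}\big\{D(P_{MX}\|P_{MX'})+\lambda I(M;X'\mid Y)\big\}.
$$

**Proposition 4 (Limits of Gaussian optimality).** *Let all variables be scalar, with $A=1$ and $B=0$. Requiring $(M,Y,X')$ to be jointly Gaussian strictly increases the infimum defining $\tau$. The same holds for $\delta^\lambda$, for every $0<\lambda<\infty$.*

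The proof is in Appendix C. We now apply Theorem 3 in three settings.

### 5.1 Commuting Views

The diagonal entries of a contraction lie in $[-1,1]$. In the setting of Section 4.2, a diagonal $G$ therefore attains $d_*$. Up to universal constants,

$$
\tau\asymp\min\Bigg\{1,\ \bigg(\sum_{i:\,a_i>b_i}\frac{(a_i-b_i)^2}{1+a_i^2}\bigg)^{1/2}\Bigg\}.
$$

Weakly observed directions contribute through absolute differences in signal strength, and strongly observed directions through relative differences.

### 5.2 Non-Gaussian Labels

Keep the conditional laws in (2.1), but let $M=U+\sigma M'$. Here $M'$ is standard Gaussian, $\sigma>0$, and $U$ is any independent vector such that $\mathbb E[MM^T]\preceq I$.

The computation of (3.3) gives $\mathrm{KL}(K^*)\le\delta(A,B)$. By Lemma B.1, every translator has total-variation error at least $\tau(\sigma A,\sigma B)$. Since $\sigma\le1$, formula (4.1) gives $\delta(\sigma A,\sigma B)\ge\sigma^2\delta(A,B)$. Hence $K^*$ is within a factor $168/\sigma$ of optimal in total variation.

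### 5.3 Estimated or Misspecified Views

Let $M\sim N(0,I)$, and let the true conditional laws of the views be arbitrary. Suppose we fit linear Gaussian models whose total-variation errors, averaged over $M$, sum to $\varepsilon$. For every translator, the errors under the true and fitted models differ by at most $\varepsilon$. The translator $\hat K$ computed from the fitted models thus satisfies

$$
\mathrm{TV}(\hat K)\le168\inf_K\mathrm{TV}(K)+169\,\varepsilon.
$$

A Gaussian in dimension $k$ can be learned to total variation $\varepsilon$, with probability $0.99$, from $O(k^2/\varepsilon^2)$ samples (see, e.g., [2]). When the views are Gaussian, $O((n+n_X+n_Y)^2/\varepsilon^2)$ labeled examples from each view therefore suffice. No paired examples are needed.

## 6. Conclusion

For Gaussian views, the relative-entropy deficiency is attained by a linear translator and equals the value of a convex program. The same translator is within a universal constant of optimal in total variation, although exact Gaussian optimality fails there. We have not determined the best constant in Theorem 3.

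## Appendix A. Proof of Theorems 1 and 2

Both main proofs use the following orthogonality conditions.

**Lemma A.1.** *Let $G$ minimize $\|A_0-GB_0\|_F$ over contractions, and put $\Delta=A_0-GB_0$. Then there is $H\succeq0$ with $\Delta B_0^T=HG$ and $HGG^T=H$.*

*Proof.* By first-order optimality, $G$ maximizes the inner product with $\Delta B_0^T$ over contractions. Take a singular value decomposition $\Delta B_0^T=\sum_i\sigma_iu_iv_i^T$ with all $\sigma_i>0$. The maximum is $\sum_i\sigma_i$, which forces $u_i^TGv_i=1$ for every $i$. Since $G$ is a contraction, $Gv_i=u_i$ and $G^Tu_i=v_i$. The matrix $H=\sum_i\sigma_iu_iu_i^T$ has the required properties. ∎

**Necessity of (4.2).** The function $J$ tends to infinity when a singular value of $L$ tends to $0$ or $\infty$, so the minimum in (4.1) is attained. Lemma A.1 gives the first two equations of (4.2).

By orthogonal invariance, a minimizer is also optimal among all invertible $L$. Hence the gradient in $L$ vanishes:

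$$
-L^{-T}+L+\Delta A^T=0.
$$

Multiply on the right by $L^T$. Since $(LA)^T=\Delta^T+B^TG^T$ and $\Delta B^TG^T=H$, we obtain the third equation.

**Sufficiency of (4.2).** Let $(L,G,H)$ satisfy (4.2). Write $P=P_{MX}$, and let $Q_K$ be the law of $(M,X')$ under a translator $K$. Set $K^*=K_{L,G}$ and $\ell=dP/dQ_{K^*}$. We will show that

$$
\mathbb E_{Q_K}[\ell]\le1\quad\text{for every translator }K. \tag{A.1}
$$

This is the analog of the gradient condition for nonparametric mixture likelihoods [12].

Put $e=Lx-GBm$. Under $Q_{K^*}$, the pair $(m,e)$ is standard Gaussian. Under $P$, we have $e=\Delta M+L(X-AM)$. By (4.2), the pair is then centered Gaussian with covariance

$$
\Omega=\begin{pmatrix}I&\Delta^T\\ \Delta&I-H\end{pmatrix},
$$

which is nonsingular because $L$ is. Denoting its density by $f$, we have

$$
\ell(m,x)=\frac{f(m,e)}{\phi(m)\phi(e)}.
$$

By Tonelli's theorem,

$$
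\mathbb E_{Q_K}[\ell]=\iint h(y,x)\,K(dx\mid y)\,dy,\qquad h(y,x)=\int\frac{\phi(z)}{\phi(e)}\,f(m,e)\,dm,
$$

where $z=y-Bm$.

Fix $x$ and $y$, and let $w=Lx-Gy$, so that $e=w+Gz$. Substitute $m=m_0+\Delta^Tw$, and define $z_0=y-Bm_0$ and $e_0=Gz_0$. Transposing (4.2) gives $B\Delta^T=G^TH$ and $GG^TH=H$. Consequently,

$$
z=z_0-G^THw,\qquad e=e_0+(I-H)w,\qquad
\begin{pmatrix}m\\ e\end{pmatrix}=\begin{pmatrix}m_0\\ e_0\end{pmatrix}+\Omega\begin{pmatrix}0\\ w\end{pmatrix}.
$$

The three quadratic forms in the integrand become

$$
\begin{aligned}
\|z\|^2&=\|z_0\|^2-2w^THe_0+w^TH^2w,\\
\|e\|^2&=\|e_0\|^2+2w^T(I-H)e_0+w^T(I-H)^2w,\\
-2\log f(m,e)&=-2\log f(m_0,e_0)+2w^Te_0+w^T(I-H)w.
\end{aligned}
$$

Add the first and third lines and subtract the second. The terms linear in $w$ cancel, and the quadratic terms sum to $w^THw$. Therefore

$$
h(y,x)=h_0(y)\exp\big(-\tfrac12w^THw\big), \tag{A.2}
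$$

where $h_0(y)=h(y,L^{-1}Gy)$ does not depend on $x$.

Under $K^*$ we have $w=(I-GG^T)^{1/2}Z$, and $\mathbb E[w^THw]=\operatorname{tr}(H(I-GG^T))=0$. Thus $w^THw=0$ almost surely, and

$$
\int h_0(y)\,dy=\mathbb E_{Q_{K^*}}[\ell]=1.
$$

Since $H\succeq0$, (A.2) gives $h\le h_0$. This proves (A.1).

Now let $\tilde Q$ be the probability measure proportional to $\ell\,Q_K$. The function $\log\ell$ is quadratic and hence $P$-integrable, so

$$
D(P\|Q_K)=D(P\|\tilde Q)+\mathbb E_P[\log\ell]-\log\mathbb E_{Q_K}[\ell]\ \ge\ \mathbb E_P[\log\ell]=J(L,G).
$$

Equality requires $\ell\,Q_K=P$. Since $\ell>0$, this means $Q_K=Q_{K^*}$. Theorem 1 follows. ∎

**Proof of Theorem 2.** We use an equalizer argument, as in the minimax analysis of multi-domain regression in [13]. The function $-\log q_{K^*}(x\mid m)$ is a constant plus $\frac12\|Lx-GBm\|^2$. Its expectation is therefore the same for every $F\in\mathcal F$.

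For the Gaussian member $P$ of $\mathcal F$ and any $K$,

$$
\mathrm{LOG}(P,K)=\mathrm{KL}(K)+\tfrac{n_X}2\log(2\pi e).
$$

Theorem 1 now gives

$$
\sup_{F\in\mathcal F}\mathrm{LOG}(F,K)\ge\mathrm{LOG}(P,K)\ge\mathrm{LOG}(P,K^*)=\sup_{F\in\mathcal F}\mathrm{LOG}(F,K^*).\qquad∎
$$

## Appendix B. Proof of Theorem 3

We first shrink the prior so that both views become weak. For weak views, we construct a bounded task that separates them. We then show that shrinking the prior costs only a constant factor.

**Lemma B.1.** *Suppose $M=U+\Pi_0^{1/2}M'$, where $\Pi_0\succeq0$ and $M'$ is standard Gaussian and independent of $U$. Then every translator satisfies $\mathrm{TV}(K)\ge\tau(A\Pi_0^{1/2},B\Pi_0^{1/2})$.*

*Proof.* For each $u$, let $K_u$ add $Bu$ to its input, apply $K$, and subtract $Au$. Total variation is invariant under shifts. Hence $\mathrm{TV}(K)$ is the average over $U$ of the error of $K_U$ in the system $(A\Pi_0^{1/2},B\Pi_0^{1/2})$. ∎

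**Lemma B.2.** *If $\|A\|,\|B\|\le1/4$, then $\tau(A,B)\ge\frac1{14}\min\{1,d(A,B)\}$.*

*Proof.* By the polar decomposition in Section 3.2, replacing $A$ and $B$ by $(A^TA)^{1/2}$ and $(B^TB)^{1/2}$ changes neither side. Both sides are also continuous in $(A,B)$. For $\tau$, this follows from the triangle inequality, data processing and Pinsker's inequality. We may thus assume that $A$ and $B$ are square and invertible.

*Step 1: posterior means.* Put

$$
\hat A=A(I+A^TA)^{-1/2},\qquad \hat B=B(I+B^TB)^{-1/2}.
$$

Both have norm at most $1/4$. Given $X$, the label has law $N(\mu_X,I-\hat A^T\hat A)$, where $\mu_X\sim N(0,\hat A^T\hat A)$. The same holds for $Y$ with $\hat B$.

Let $G$ attain $\hat d=d(\hat A,\hat B)$, and set $C=G\hat B$ and $\Delta=\hat A-C$. We claim that

$$
d(A,B)\le\tfrac76\,\hat d. \tag{B.1}
$$

Consider the map

$$
\Psi(N)=N(I-N^TN)^{-1/2}=\sum_{j\ge0}c_jN(N^TN)^j,
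$$

whose coefficients $c_j$ are nonnegative. Telescoping each product shows that, on $\{\|N\|\le1/4\}$, its Lipschitz constant in Frobenius norm is at most

$$
\sum_j(2j+1)c_j16^{-j}=(15/16)^{-3/2}<\tfrac76.
$$

We have $\Psi(\hat A)=A$. Since $C^TC\preceq\hat B^T\hat B$,

$$
\Psi(C)^T\Psi(C)=(I-C^TC)^{-1}-I\preceq(I-\hat B^T\hat B)^{-1}-I=B^TB.
$$

So $\Psi(C)B^{-1}$ is a contraction, and (B.1) follows. It remains to prove $\tau\ge\theta/12$, where $\theta=\min\{1,\hat d\}$. We may assume $\hat d>0$.

*Step 2: a basis in which $X$ dominates.* The structure below is closely related to that of Wasserstein projections of Gaussians in the convex order [1]. We derive what we need directly.

Lemma A.1 gives $H\succeq0$ with $\Delta\hat B^T=HG$ and $HGG^T=H$. In particular, $\Delta C^T=H$.

The matrix $G$ is invertible. Indeed, if $G^Tu=0$, then $Hu=0$, so $\hat B\Delta^Tu=G^THu=0$. This gives $\hat A^Tu=\Delta^Tu+\hat B^TG^Tu=0$, and hence $u=0$.

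Thus $C$ is invertible, and we may define

$$
W=C^{-1}\Delta=C^{-1}HC^{-T}\succeq0.
$$

Since $\Delta\hat B^T\hat B=HC=\Delta C^TC$, we have

$$
\hat A=C(I+W),\qquad W\hat B^T\hat B=WC^TC. \tag{B.2}
$$

Write $W=\sum_{i=1}^k\omega_iu_iu_i^T$ with $\omega_i>0$ and orthonormal $u_i$. Let $\xi$ be a standard Gaussian vector, and put $\nu_i=(Cu_i)^T\xi$ and $\gamma_i=\|Cu_i\|$. By (B.2), we have the equalities in law

$$
(u_i^T\mu_Y)_{i\le k}\overset{d}{=}(\nu_i)_{i\le k},\qquad
(u_i^T\mu_X)_{i\le k}\overset{d}{=}\big((1+\omega_i)\nu_i\big)_{i\le k}. \tag{B.3}
$$

Moreover, $\hat d^{\,2}=\|CW\|_F^2=\sum_i\omega_i^2\gamma_i^2$. The weights $\alpha_i=\omega_i\gamma_i/\hat d$ therefore satisfy $\sum_i\alpha_i^2=1$.

*Step 3: a bounded task.* The actions are sign vectors $s\in\{-1,1\}^k$. Let $v_s=\sum_is_i\alpha_iu_i$, which is a unit vector, and let $t=\mathbb E\sum_i\alpha_i|\nu_i|$. The reward for action $s$ under label $m$ is

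$$
r(m,s)=\Phi\left(\frac{v_s^Tm-t}{\sqrt{1+\|\hat Bv_s\|^2}}\right)\in[0,1].
$$

Define

$$
g(x)=\Phi(x/\sqrt2),\qquad R=\sum_i\alpha_i|\nu_i|-t,\qquad S=\sum_i\alpha_i^2\frac{|\nu_i|}{\gamma_i}.
$$

Recall that $\mathbb E\,\Phi(N/b)=\Phi(a/\sqrt{b^2+\sigma^2})$ when $N\sim N(a,\sigma^2)$. Given $Y$, the variance of $v_s^TM$ is $1-\|\hat Bv_s\|^2$. The expected reward of action $s$ is thus $g(v_s^T\mu_Y-t)$. By (B.3), the best expected reward obtainable from $Y$ is exactly $\mathbb E\,g(R)$.

Given $X$, choose $s_i=\operatorname{sign}(u_i^T\mu_X)$. Since $\sum_i\alpha_i\omega_i|\nu_i|=\hat dS$, this rule has expected reward

$$
\mathbb E\,\Phi\left(\frac{R+\hat dS}{\sqrt{2-\eta}}\right),\qquad \eta=\|\hat Av_s\|^2-\|Cv_s\|^2, \tag{B.4}
$$

where now $s_i=\operatorname{sign}\nu_i$. We used $\|\hat Bv_s\|=\|Cv_s\|$, which follows from (B.2).

*Step 4: the gap in rewards.* Both $\hat A$ and $C$ have norm at most $1/4$. Hence $|\eta|\le\min\{1/16,\hat d/2\}\le\theta/2$. Also, $|x\phi(x)|\le1/4$, so

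$$
\left|\frac{\partial}{\partial b}\Phi(x/\sqrt b)\right|\le\frac1{8b}\le\frac2{31}\qquad\text{for }b\ge\frac{31}{16}.
$$

Since $g$ is increasing and $S\ge0$, the reward (B.4) is at least $\mathbb E\,g(R+\theta S)-\theta/31$.

The variable $R=\max_s(Cv_s)^T\xi-t$ is centered and $\frac14$-Lipschitz in $\xi$. The Gaussian Poincaré inequality gives $\mathbb ER^2\le1/16$. We also have $\mathbb ES=\sqrt{2/\pi}$, and $\mathbb ES^2\le1$ by Jensen's inequality. Finally,

$$
g'(x)=\frac{e^{-x^2/4}}{2\sqrt\pi}\ge\frac{1-|x|/2}{2\sqrt\pi}.
$$

Integrating this bound and applying the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\mathbb E[g(R+\theta S)-g(R)]
&\ge\frac1{2\sqrt\pi}\,\mathbb E\left[\theta S-\frac{\theta|R|S}2-\frac{\theta^2S^2}4\right]\\
&\ge\frac\theta{2\sqrt\pi}\left(\sqrt{\frac2\pi}-\frac18-\frac14\right)>0.119\,\theta.
\end{aligned}
$$

The rule based on $X$ therefore beats every rule based on $Y$ by at least $(0.119-1/31)\theta>\theta/12$. By Section 3.1, $\tau\ge\theta/12$. ∎

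**Lemma B.3.** *For all $A$ and $B$, if $d_*\le1/12$, then $\delta(A,B)\le48\,d_*^2$.*

*Proof.* Let $G$ attain $d_*$ and put $\Delta=A-GB$, so that $\|\Delta\Pi^{1/2}\|_F=d_*$. Define

$$
E_0=\Delta\Pi,\qquad E_1=16\,\Delta\Pi A^T,\qquad E_2=16\,\Delta\Pi B^T.
$$

By the definition of $\Pi$,

$$
\Delta=E_0+E_1A+E_2B,\qquad \|E_0\|_F^2+\tfrac1{16}\big(\|E_1\|_F^2+\|E_2\|_F^2\big)=d_*^2.
$$

In particular, $(I-E_1)A-(G+E_2)B=E_0$.

The matrix $G+E_2$ need not be a contraction, so we rescale it. Take a singular value decomposition $G+E_2=\sum_i\sigma_iu_iv_i^T$, and let

$$
T=I-\sum_{i:\,\sigma_i>1}(1-\sigma_i^{-1})\,u_iu_i^T.
$$

Both $T$ and $G'=T(G+E_2)$ are contractions. Since $\sigma_i-1\le u_i^TE_2v_i$, we have $\|T-I\|_F\le\|E_2\|_F$.

Set $L=T(I-E_1)$. Then $LA-G'B=TE_0$, and

$$
\|L-I\|_F\le\|E_1\|_F+\|E_2\|_F\le\sqrt{32}\,d_*<\tfrac12.
$$

The singular values $l_i$ of $L$ are thus at least $1/2$. They satisfy $\sum_i(l_i-1)^2\le\|L-I\|_F^2$, because $\operatorname{tr}L\le\sum_il_i$. For $l\ge1/2$,

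$$
-\log l+\tfrac12(l^2-1)\le\tfrac32(l-1)^2.
$$

Substituting in (3.3),

$$
\delta\le J(L,G')\le3\big(\|E_1\|_F^2+\|E_2\|_F^2\big)+\tfrac12\|E_0\|_F^2\le48\,d_*^2.\qquad∎
$$

**Completion of the proof.** Since $\Pi\preceq I$, Lemma B.1 applies with $\Pi_0=\Pi$ and $U\sim N(0,I-\Pi)$. The matrices $A\Pi^{1/2}$ and $B\Pi^{1/2}$ have norm at most $1/4$. Lemma B.2 therefore gives

$$
\tau\ge\tfrac1{14}\min\{1,d_*\}.
$$

By Lemma B.3, either $d_*>1/12$ or $d_*\ge\sqrt{\delta/48}$. In both cases $\min\{1,d_*\}\ge\frac1{12}\min\{1,\sqrt\delta\}$. This proves the lower bounds in (5.1) and (5.2).

The upper bounds in (5.1) follow from Theorem 1 and (3.1). For (5.2), if $d_*\le1/12$, then $\tau\le\sqrt{\delta/2}\le\sqrt{24}\,d_*$. Otherwise $\tau\le1\le12\min\{1,d_*\}$. ∎

## Appendix C. Proof of Proposition 4

**Total variation.** Since $B=0$, a translator produces an $X'$ that is independent of $M$ and may have any law. If $q$ is the density of its absolutely continuous part, then

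$$
1-\mathrm{TV}(K)=\int\mathbb E\min\{\phi(x-M),q(x)\}\,dx.
$$

For the Gaussian law $N(\mu,\sigma^2)$, this quantity is positive and continuous in $(\mu,\sigma)$. It tends to zero as $(\mu,\sigma)$ leaves the compact subsets of $\mathbb R\times(0,\infty)$. Hence there is a best Gaussian density $q$.

Suppose that $q$ were optimal among all densities. Differentiating along bounded, compactly supported perturbations of integral zero shows that

$$
\mathbb P\big(\phi(x-M)>q(x)\big)=c
$$

for a constant $c$ and all $x$. We have $c<1$ because $q>0$, and $c>0$ because $q(x)<\phi(0)$ for large $x$. It follows that $q(x)=\phi(\rho(x))$, where $\rho(x)>0$ is the $c$-quantile of $|x-M|$.

The function $\rho$ is even, and $\rho(x)/|x|\to1$ as $|x|\to\infty$. This forces $\mu=0$ and $\sigma=1$. But then $\rho(0)=0$, a contradiction.

**The relaxation $\delta^\lambda$.** Since $Y$ is independent of $M$, we have $I(M;X'\mid Y)\ge I(M;X')$. In both the restricted and unrestricted problems, we may therefore generate $X'$ from $M$ alone.

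Among the Gaussian conditional densities $q(\cdot\mid m)$ with mean $\mu+\beta m$ and variance $\sigma^2$, the objective is continuous and its relative-entropy term is coercive. So a best one exists. Suppose it were optimal without the restriction, and let $q(x)$ be the corresponding marginal density of $X'$.

Perturb $q(x\mid m)$ by $\varepsilon k_1(m)k_2(x)$, where $k_1$ and $k_2$ are bounded and compactly supported and $\int k_2=0$. Stationarity shows that, for each $m$,

$$
-\frac{\phi(x-m)}{q(x\mid m)}+\lambda\log\frac{q(x\mid m)}{q(x)}
$$

does not depend on $x$. The ratio in the first term is the exponential of a polynomial in $x$, and the second term is a polynomial. Both must therefore be constant in $x$.

Constancy of the first gives $q(x\mid m)=\phi(x-m)$, while constancy of the second gives $q(x\mid m)=q(x)$. These cannot both hold for all $m$. ∎
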